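\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\allowdisplaybreaks

\begin{document}

\title[The Skorokhod map near spectral radius one]{The infinite-dimensional Skorokhod map near spectral radius one: a dichotomy for bounded connected kernels}
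\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Skorokhod problem in $L_1([0,1])$ with reflection kernel $\theta G$, where $\theta<1$ and $G$ is nonnegative, bounded and has spectral radius $1$. We assume that $G$ is connected, meaning that a finite sum of its iterates is bounded away from zero. The diagonalization approach of Clarke, Pang and Wu gives the reflected process a Lipschitz constant of order $\kappa/(1-\theta)$, where $\kappa$ is the ratio of the extreme values of the dominant left eigenfunction. We find the asymptotics of the best constant as $\theta\uparrow1$, with the input measured in their norm $\int\sup_t|\cdot|\,du$ and the output in $\sup_t\int|\cdot|\,du$. Exactly two behaviors occur. Either the constant has order $1/(1-\theta)$, or it is asymptotic to $\kappa\log\frac1{1-\theta}$. An asynchronous averaging process attached to $G$ decides between them. The logarithmic law holds whenever $\min\{G(u,v),G(v,u)\}$ is connected. For uniform one-way routing over an arc of length $\ell$ on a circle of length $1$, it holds if and only if $\ell>1/2$. We also obtain a dimension-free logarithmic bound for finite networks whose routing probabilities are positive and comparable.
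\end{abstract}

\maketitle

\section{Introduction}

The reflection map turns the net input of a queueing network into its queue lengths. Its Lipschitz constant says how much an error in the first can be magnified in the second. With $d$ stations the map is determined by $z=x+(I-F)y$, where $F$ is a nonnegative matrix with spectral radius $\rho(F)<1$ and the regulator $y$ keeps $z$ in the orthant \cite{HR}. Clarke, Pang and Wu \cite{CPW1,CPW2} developed the version with a continuum of stations,
\begin{equation}\label{eq:SP}
Z(t)=X(t)+(\one-\bF)Y(t)\ge0,
\end{equation}
in which $\bF$ is a positive integral operator on $L_1([0,1])$. In \cite{CPW2} they conjugate $\bF$ by its dominant left eigenfunction $\delta$, under hypotheses that keep $\delta$ away from $0$ and $\infty$. With $\|f\|_{T,1}=\int_0^1\sup_{t\le T}|f_u(t)|\,du$, their Theorem 5.1 then reads
\begin{equation}\label{eq:CPW}
\|Z^1-Z^2\|_{T,1}\le\kappa\Big(1+\frac{2}{1-\rho(\bF)}\Big)\|X^1-X^2\|_{T,1},
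\qquad \kappa=\frac{\esssup\delta}{\essinf\delta}.
\end{equation}

This bound degenerates when the network is nearly closed, that is, when $\rho(\bF)$ is near $1$. Some degeneration is unavoidable, as Proposition \ref{prop:uniform} shows. However, the left side of \eqref{eq:CPW} observes each station at its own worst time. The discrepancy present in the network at any one time is measured by $\sup_t\|Z^1(t)-Z^2(t)\|_1$, the alternative metric mentioned in \cite[Remark 1.1]{CPW2}. We ask which of the two factors produced by diagonalization, $\kappa$ and $1/(1-\rho(\bF))$, is needed to control this quantity.

We answer the question for $\bF=\theta\bG$, where $G$ is a bounded connected kernel with $\rho(\bG)=1$ (Assumption \ref{ass}). Let $L(\theta)$ be the best constant in
\begin{equation}\label{eq:L}
\sup_{0\le t\le T}\|Z^1(t)-Z^2(t)\|_1\le L(\theta)\,\|X^1-X^2\|_{T,1}.
\end{equation}
Theorem \ref{thm:main} shows that, as $\theta\uparrow1$,
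\[
\text{either}\quad L(\theta)\sim\kappa\log\frac1{1-\theta}
\qquad\text{or}\quad L(\theta)\asymp\frac1{1-\theta}.
\]
Thus $L$ is never bounded, and no intermediate rate occurs. In the first case the factor $\kappa$ is exact, and it is the only feature of $G$ that enters the leading term. Theorem \ref{thm:criteria} shows that the first case holds whenever the two-way links connect the network. It also gives a family of kernels, all satisfying the hypotheses of \cite{CPW2}, that passes from one case to the other at an explicit threshold. Corollary \ref{cor:finite} carries the logarithmic bound back to finite networks with comparable routing probabilities, uniformly in their size.

Explicit Lipschitz constants for the map of Harrison and Reiman \cite{HR} were given in \cite{CW} and \cite[Chapter 14]{Whitt}, and for a continuum of stations in \cite{CPW1,CPW2}. These estimates pass through the regulator, and so have order at least $1/(1-\rho)$. A second line of work, begun by Dupuis and Ishii \cite{DI}, derives Lipschitz continuity from geometric conditions. It was developed by Dupuis and Ramanan \cite{DR} and by Krej\v{c}\'i and Vladimirov \cite{KV}, and we take from it the idea of studying the difference of two solutions through products of linear maps. Those results concern polyhedra with a fixed finite number of faces. At spectral radius one, Bass and Burdzy \cite{BB} study uniqueness, and Baker, Hambly and Jettkant \cite{BHJ} study breakdown and mean-field limits; see also \cite{Atar} for high-dimensional limits. To our knowledge, neither the logarithmic law nor the absence of intermediate rates has appeared before.

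The proof treats the difference of two regulators as an averaging process with bounded errors, in which the stations update in an arbitrary order. The main step, Proposition \ref{prop:tail}, holds for every kernel satisfying Assumption \ref{ass}. It says that, to leading order, the stations far above the average carry a discrepancy of at most $\frac12\log\frac1{1-\theta}$, and likewise those far below. Any larger discrepancy must be spread over a macroscopic set of stations. Either asynchronous averaging always erases a discrepancy of that kind, or some order of updates preserves it, and then a small input can amplify it to order $1/(1-\theta)$. Asynchronous iterations go back to Chazan and Miranker \cite{CM}, and at spectral radius one to Lubachevsky and Mitra \cite{LM}.

\subsection{Organization of the paper}
Section \ref{sec:results} states the results. Section \ref{sec:diff} describes differences of solutions and finds the exact constant in the norm $\|\cdot\|_{T,1}$ for the diagonalized system. The lower and upper bounds of Theorem \ref{thm:main} are proved in Sections \ref{sec:lower} and \ref{sec:upper}. Section \ref{sec:criteria} proves Theorem \ref{thm:criteria} and Corollary \ref{cor:finite}. Appendix \ref{sec:app} contains a standard lemma on eigenfunctions.

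\subsection{Definitions and Notation}
Points of $[0,1]$ are called stations, and null sets of stations are ignored. We write $x^\pm=\max(\pm x,0)$. The relation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ stays between two positive constants.

\emph{Paths.} The space $\mathcal D_T(L_1)$ consists of the jointly measurable $f=\{f_u(t)\}$ such that each $f_u$ is c\`adl\`ag on $[0,T]$ and $\|f\|_{T,1}<\infty$. By dominated convergence, $t\mapsto f(t)$ is then c\`adl\`ag in $L_1$.

\emph{Operators.} A kernel $G$ defines $(\bG f)(u)=\int_0^1G(u,v)f(v)\,dv$, and $G^{(j)}$ is the kernel of $\bG^j$. A bounded measurable kernel $G\ge0$ is \emph{connected} if $\inf_{u,v}\sum_{j=1}^mG^{(j)}(u,v)>0$ for some $m$. Periodic kernels are allowed.

\emph{The Skorokhod problem.} An input is a path $X\in\mathcal D_T(L_1)$ with $X(0)\ge0$. A solution is a pair $Y,Z\in\mathcal D_T(L_1)$ satisfying \eqref{eq:SP}, with $Y_u$ nondecreasing, $Y_u(0)=0$ and $\int_{(0,T]}Z_u\,dY_u=0$ for each $u$. By \cite[Theorem 3.1]{CPW1}, every input has a unique solution if $F\ge0$, $\sup_v\int_0^1F(u,v)\,du\le1$ and $\rho(\bF)<1$.

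\section{The Lipschitz constant near spectral radius one}\label{sec:results}

Throughout, $\bF=\theta\bG$ with $0<\theta<1$, and $\eps=1-\theta$.

\begin{assumption}\label{ass}
The kernel $G$ is nonnegative, bounded and connected, and $\rho(\bG)=1$.
\end{assumption}

We use both dominant eigenfunctions of $\bG$. The next lemma is proved in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:eig}
Under Assumption \ref{ass} there are functions $\delta,\psi$, bounded away from $0$ and $\infty$, with $\bG^T\delta=\delta$, $\bG\psi=\psi$ and $\int_0^1\delta\psi\,du=1$. Put
\[
\pi(du)=\delta(u)\psi(u)\,du,\qquad q(u,v)=\frac{G(u,v)}{\psi(u)\delta(v)},\qquad
\bQ f(u)=\int q(u,v)f(v)\,\pi(dv),\qquad \bA=\one-\bQ,
\]
and write $\pi f=\int f\,d\pi$ and $\|f\|_\pi=\pi|f|$. Then $\bQ1=1$ and $\pi(\bQ f)=\pi f$. There is $b\ge1$ such that $q\le b$ and, for $p=1$ and $p=\infty$, $\bA$ has an inverse of norm at most $b$ on $\{f\in L_p(\pi):\pi f=0\}$. In particular,
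\begin{equation}\label{eq:b}
|\bQ f|\le b\|f\|_\pi,\qquad \|f-\pi f\|_\pi\le b\|\bA f\|_\pi,\qquad |\bQ f-\pi f|\le b^2\|\bA f\|_\pi .
\end{equation}
\end{lemma}

Let $\delta_{\sup}=\esssup\delta$, $\delta_{\inf}=\essinf\delta$ and $\kappa=\delta_{\sup}/\delta_{\inf}$. As in \cite{CPW2}, multiplying $X,Y,Z$ by $\delta$ gives the \emph{diagonalized system}, whose kernel is $\theta\delta(u)G(u,v)/\delta(v)$. This kernel has integral $\theta$ in $u$, so both systems are uniquely solvable. Let $L(\theta)$ be the best constant in \eqref{eq:L}, and let $\widetilde L(\theta)$ be the same constant for the diagonalized system. By rescaling time, neither depends on $T$. Clearly
\begin{equation}\label{eq:compare}
\kappa^{-1}\widetilde L(\theta)\le L(\theta)\le\kappa\widetilde L(\theta).
\end{equation}

We first record that, after diagonalization, the norm $\|\cdot\|_{T,1}$ does not distinguish between kernels.

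\begin{prop}\label{prop:uniform}
Under Assumption \ref{ass}, the best constant in $\|Z^1-Z^2\|_{T,1}\le C\|X^1-X^2\|_{T,1}$ for the diagonalized system is $2/(1-\theta)$.
\end{prop}

The constant in \eqref{eq:L} does distinguish between them, through the following averaging process. For a bounded function $\lambda\ge0$ and a bounded function $g$, let $\bJ_\lambda g$ be the solution $g'$ of
\begin{equation}\label{eq:J}
g'=\frac{g+\lambda\bQ g'}{1+\lambda},\qquad\text{equivalently}\qquad g'-g=-\lambda\bA g'.
\end{equation}
Each station moves toward the average $\bQ g'$ at its own rate. The contraction principle gives a unique bounded solution, with $\|g'\|_\infty\le\|g\|_\infty$. Taking absolute values and integrating shows that, for integrable $y$ and $\xi$,
\begin{equation}\label{eq:L1}
(1+\lambda)y=\xi+\bQ(\lambda y)\quad\Longrightarrow\quad\|y\|_\pi\le\|\xi\|_\pi .
\end{equation}
The equation on the left holds for $y=\bA g'$ and $\xi=\bA g$. Hence $\|\bA\bJ_\lambda g\|_\pi\le\|\bA g\|_\pi$.

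\begin{definition}[Persistence constant]
Let $n\ge2$, and let $\lambda_1,\dots,\lambda_N\ge0$ be bounded functions. An interval $I$ of indices is an \textbf{$n$-round} if $\pi\big(\prod_{k\in I}(1+\lambda_k)^{-1}\big)\le1/n$. Set
\[
\omega_n=\sup\|\bA\bJ_{\lambda_N}\cdots\bJ_{\lambda_1}g\|_\pi ,
\]
where the supremum is over $\|g\|_\infty\le1$ and over all finite sequences that split into $n$ consecutive $n$-rounds. The \textbf{persistence constant} of $G$ is $\omega=\lim_n\omega_n\in[0,2]$.
\end{definition}

The limit exists because merging two rounds gives $\omega_{n+1}\le\omega_n$. In a round, most stations replace most of their initial value. So $\omega>0$ means that a suitable order of updates keeps the stations in disagreement through arbitrarily many rounds.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] We have $\widetilde L(\theta)\ge\omega/(1-\theta)$ for every $\theta$, and $(1-\theta)\widetilde L(\theta)\to\omega$ as $\theta\uparrow1$. In particular, if $\omega>0$ then $L(\theta)\asymp1/(1-\theta)$.
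\item[(ii)] If $\omega=0$ then, as $\theta\uparrow1$,
\[
\widetilde L(\theta)\sim\log\frac1{1-\theta},\qquad
L(\theta)\sim\frac{\delta_{\sup}}{\delta_{\inf}}\,\log\frac1{1-\theta}.
\]
\end{enumerate}
\end{theorem}

The next theorem shows that both cases occur.

\begin{theorem}\label{thm:criteria}
\leavevmode
\begin{enumerate}
\item[(i)] If $G$ satisfies Assumption \ref{ass} and $\min\{G(u,v),G(v,u)\}$ is connected, then $\omega=0$.
\item[(ii)] For $0<\ell<1$, let $G_\ell(u,v)=\ell^{-1}1\{(u-v)\bmod1\in(0,\ell)\}$. This kernel satisfies Assumption \ref{ass}. If $\ell>1/2$ then $L(\theta)\sim\log\frac1{1-\theta}$. If $\ell\le1/2$ then $L(\theta)\ge2\ell/(1-\theta)$ for every $\theta$.
\end{enumerate}
\end{theorem}

Among the kernels satisfying Assumption \ref{ass}, part (i) covers those that are symmetric and those that are bounded away from zero. Every $G_\ell$ has a continuous, strictly positive iterate, so it is eventually strongly positive and quasi-compact. Hence \cite[Assumption 2.1]{CPW2} does not decide between the two cases.

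\begin{corollary}\label{cor:finite}
For $\Gamma\ge1$ and $\eta>0$ there is $C=C(\Gamma,\eta)$ with the following property. Let $d\ge1$, and let $F$ be a $d\times d$ matrix with $0<\max F_{ij}\le\Gamma\min F_{ij}$ and spectral radius $\rho<1$. Let $\kappa$ be the ratio of the largest to the smallest entry of its left Perron vector. Then any two solutions of the $d$-dimensional Skorokhod problem satisfy
\[
\sup_{t\le T}\sum_{i=1}^d|z^1_i(t)-z^2_i(t)|\le\kappa\Big((1+\eta)\log\frac1{1-\rho}+C\Big)\sum_{i=1}^d\sup_{t\le T}|x^1_i(t)-x^2_i(t)| .
\]
\end{corollary}

\begin{remark}
The stronger norm is needed on the right of \eqref{eq:L} already when $\bF=0$. Split the stations into $n$ equal groups, and let $X$ equal $-1$ on the $i$-th group during the $i$-th of $n$ disjoint time intervals inside $(0,T)$, and $0$ otherwise. Then $\sup_t\|X(t)\|_1=1/n$, while $Z(T)\equiv1$. We also note that boundedness of $G$ is used throughout, and we make no claim about unbounded kernels.
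\end{remark}

\section{Differences of solutions and Proof of Proposition \ref{prop:uniform}}\label{sec:diff}

Given two solutions for $\theta\bG$, put $h=(X^1-X^2)/\psi$, $w=(Y^1-Y^2)/\psi$ and $z=(Z^1-Z^2)/\psi$. We call $(h,w,z)$ a \emph{difference}. Since $\bQ f=\psi^{-1}\bG(\psi f)$,
\begin{equation}\label{eq:diff}
z=h+(\one-\theta\bQ)w .
\end{equation}
Write $h^*=\sup_t|h(t)|$, and similarly $w^*$ and $z^*$. Then $\widetilde L(\theta)$ is the best constant in $\sup_t\|z(t)\|_\pi\le\widetilde L(\theta)\,\pi h^*$. The constant $L(\theta)$ has the same description with $z/\delta$ and $h^*/\delta$ in place of $z$ and $h^*$. Every real multiple of a difference is a difference.

\begin{lemma}\label{lem:onesided}
Every difference satisfies, for $s<t$,
\[
w(t)\le\max\Big\{w(s),\ h^*+\sup_{s<r\le t}\theta\bQ w(r)\Big\}.
\]
Moreover, $w(t)\le h^*+\theta\bQ w(t)$ wherever $w(t)>w(t-)$.
\end{lemma}

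\begin{proof}
Fix $u$. The measure $dY^1_u$ is carried by $\{Z^1_u=0\}\subset\{z_u\le0\}$. With \eqref{eq:diff}, this gives the second claim.

Let $c$ be the maximum in the first claim, and suppose $w_u(t)>c$. Put $r_0=\sup\{r\in[s,t]:w_u(r)\le c\}$. On $(r_0,t]$ we have $w_u>c$ and hence $z_u>0$, so $w_u(r_0)\ge w_u(t)>c$. Therefore $r_0>s$ and $w_u(r_0-)\le c$. This upward jump contradicts the second claim.
\end{proof}

In the other direction, a sign condition is enough to produce a difference.

\begin{lemma}\label{lem:realize}
Let $w,z\in\mathcal D_T(L_1)$ be bounded, with $w(0)=0$. Suppose that the paths $w_u$ are piecewise constant with a uniformly bounded number of jumps, and that $z(t)\,(w(t)-w(t-))\le0$ for all $t$. Define $h$ by \eqref{eq:diff}. Then $(h,w,z)$ is a difference.
\end{lemma}

\begin{proof}
Let $Y^1/\psi$ and $Y^2/\psi$ be the cumulative sizes of the upward and downward jumps of $w$. Put $Z^1=\psi z^+$, $Z^2=\psi z^-$ and $X^i=Z^i-(\one-\theta\bG)Y^i$. The sign condition gives complementarity for both pairs $(Y^i,Z^i)$.
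\end{proof}

We mostly apply this lemma to finite sequences $(w_k,z_k)$ with $z_k(w_k-w_{k-1})\le0$, placed at equally spaced times. The basic step adds an input $H$ and holds $w$ fixed on a set $S$. Let $H\ge0$ be bounded with $\pi H=1$. Let $f_S\ge0$ be the bounded solution of $f_S=1_{S^c}(H+\theta\bQ f_S)$, and put $\nu_S=1_S(H+\theta\bQ f_S)$. Then
\begin{equation}\label{eq:freeze}
\nu_S+(\one-\theta\bQ)f_S=H,\qquad \pi\nu_S+\eps\,\pi f_S=1 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:uniform}]
Lemma \ref{lem:onesided} with $s=0$, applied to both signs, gives $w^*\le h^*+\theta\bQ w^*$. Hence $\pi w^*\le\pi h^*/\eps$, and $\pi z^*\le\pi h^*+(1+\theta)\pi w^*\le2\pi h^*/\eps$.

For the lower bound take $H=1$. Then $f_S\le1/\eps$ and $\nu_S\le1/\eps$, so \eqref{eq:freeze} gives $\|1/\eps-f_S\|_\pi\le\pi(S)/\eps^2$. By \eqref{eq:b}, $\nu_S\ge1/\eps-b\pi(S)/\eps^2$ on $S$. Start from $(w,z)=(0,0)$, and then alternate between $(1/\eps,0)$ and $(1/\eps-2f_S,2\nu_S)$, with $S$ running through a finite partition of $[0,1]$. Lemma \ref{lem:realize} applies, and $h^*=1$. Also $z^*\ge2/\eps-2b\max_S\pi(S)/\eps^2$. Refining the partition completes the proof.
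\end{proof}

\section{Proof of the Lower Bounds}\label{sec:lower}

We first amplify a persistent disagreement by raising its amplitude a little in each round.

\begin{lemma}\label{lem:linlow}
For every $\theta$ we have $\widetilde L(\theta)\ge\omega/\eps$.
\end{lemma}

\begin{proof}
Take $\|g_0\|_\infty\le1$ and a sequence $\lambda_1,\dots,\lambda_N$ that splits into $n$ consecutive $n$-rounds. Put $g_k=\bJ_{\lambda_k}g_{k-1}$. Let $\sigma_0=0$, and let $\sigma_k=j/n$ when $k$ is in the $j$-th round. Define $w_0=0$ and
\[
w_k=\frac{w_{k-1}+\lambda_k\sigma_k\bQ g_k}{1+\lambda_k},\qquad z_k=w_k-\sigma_k\bQ g_k,\qquad e_k=\sigma_kg_k-w_k .
\]
Then $|w_k|\le1$ and $w_k-w_{k-1}=-\lambda_kz_k$, so Lemma \ref{lem:realize} applies.

By \eqref{eq:J}, $(1+\lambda_k)e_k=\sigma_kg_{k-1}-w_{k-1}$. The right side is at most $2$ in absolute value. It equals $e_{k-1}+g_{k-1}/n$ at the first index of a round, and $e_{k-1}$ at the other indices. Hence $\|e_k\|_\pi\le2/n$ at the end of each round, and $\|e_k\|_\pi\le3/n$ for all $k$. Since $h_k=-\bQ e_k-\eps\bQ w_k$ and $z_N=\bA g_N-e_N$, we get
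\[
\widetilde L(\theta)\ge\frac{\|\bA g_N\|_\pi-2/n}{\eps+3b/n}.
\]
Take the supremum over $g_0$ and the sequences, and let $n\to\infty$.
\end{proof}

The logarithm comes from an alternating input, with $w$ held fixed on a slowly growing set.

\begin{lemma}\label{lem:loglow}
We have $\liminf_{\theta\uparrow1}L(\theta)/\log(1/\eps)\ge\kappa$.
\end{lemma}

\begin{proof}
Fix $r>1$ and $0<\eta<\delta_{\sup}$. Let $H$ be the multiple of $1\{\delta>\delta_{\sup}-\eta\}$ with $\pi H=1$, and let $S_*=\{\delta<\delta_{\inf}+\eta\}$.

For any $S$ we have $\bA f_S\le H$ and $\pi(\bA f_S)=0$, so $\|\bA f_S\|_\pi\le2$. By \eqref{eq:b} and \eqref{eq:freeze}, $|\nu_S-\pi f_S|\le C_H:=\|H\|_\infty+2b^2+1$ on $S$. Inserting this in \eqref{eq:freeze} gives $|1-(\eps+\pi(S))\pi f_S|\le C_H\pi(S)$. Therefore
\begin{equation}\label{eq:nu}
\Big|\nu_S-\frac1{\eps+\pi(S)}\Big|\le2C_H\quad\text{on }S .
\end{equation}

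For small $\eps$, let $N$ be the largest integer with $\eps r^N\le\pi(S_*)$. Choose $\emptyset=S_0\subset\dots\subset S_N\subset S_*$ with $\eps+\pi(S_k)=\eps r^k$. Start from $(0,0)$, move to $(w_0,z_0)=(-f_\emptyset,0)$, and then set
\[
w_k=w_{k-1}-2(-1)^kf_{S_k},\qquad z_k=z_{k-1}+2(-1)^k\nu_{S_k},\qquad 1\le k\le N.
\]
Here $z_k$ vanishes off $S_k$, and $w_k-w_{k-1}$ vanishes on $S_k$. So Lemma \ref{lem:realize} applies, and $h_k=(-1)^kH$ by \eqref{eq:freeze}.

The set $S_i\setminus S_{i-1}$ has measure $\eps r^i(1-1/r)\le r^{i-N}$. On it, \eqref{eq:nu} gives
\[
|z_N|\ge\frac{2}{\eps r^i}\cdot\frac{1-r^{-(N-i+1)}}{1+1/r}-4C_H(N-i+1).
\]
Summing over $i$ yields $\|z_N\|_\pi\ge2N\frac{r-1}{r+1}-C'$, with $C'$ independent of $\eps$. Now $z_N$ is supported in $S_*$, $\pi(H/\delta)\le1/(\delta_{\sup}-\eta)$, and $N\sim\log(1/\eps)/\log r$. Hence
\[
\liminf_{\theta\uparrow1}\frac{L(\theta)}{\log(1/\eps)}\ge\frac{\delta_{\sup}-\eta}{\delta_{\inf}+\eta}\cdot\frac{2(r-1)}{(r+1)\log r}.
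\]
Let $\eta\downarrow0$ and $r\downarrow1$.
\end{proof}

\section{Proof of the Upper Bounds}\label{sec:upper}

In this section $C$ denotes constants that depend only on $b$.

\subsection{Reduction to finite sequences}

\begin{definition}
A \textbf{chain} is a sequence $w_0=0,w_1,\dots,w_N$ in $L_1(\pi)$ for which there is a function $0\le H\le b$ with $\pi H=1$ such that, for each $k\ge1$,
\begin{equation}\label{eq:chain}
w_k\le\theta\bQ w_k+H\ \text{ on }\{w_k>w_{k-1}\},\qquad w_k\ge\theta\bQ w_k-H\ \text{ on }\{w_k<w_{k-1}\}.
\end{equation}
Its \textbf{size} is $W=\max_k\|\bA w_k\|_\pi$.
\end{definition}

The negative of a chain is a chain of the same size.

\begin{lemma}\label{lem:chain}
We have $\widetilde L(\theta)\le4+\sup W$, where the supremum is over all chains. Every chain satisfies
\begin{equation}\label{eq:range}
\|w_k\|_\pi\le1/\eps,\qquad |w_k|\le R:=1/\eps+3b^2 .
\end{equation}
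\end{lemma}

\begin{proof}
For a chain put $M=\max_k|w_k|$. At each station, apply \eqref{eq:chain} at the first index attaining this maximum. This gives $M\le\theta\bQ M+H$. Hence $\pi M\le1/\eps$ and $\bA M\le H$, so $\|\bA M\|_\pi\le2$. By \eqref{eq:b}, $M\le\bQ M+b\le R$. This proves \eqref{eq:range}.

Now take a difference, scaled so that $\eta:=1-\pi h^*>0$, and fix $t$. The path $\bQ w$ is c\`adl\`ag in the supremum norm. Choose $0=t_0<\dots<t_j=t$ so that it oscillates by at most $\eta$ on each $[t_{i-1},t_i)$. List $w(t_0),w(t_1-),w(t_1),\dots,w(t_j-),w(t_j)$ as $v_0,\dots,v_N$. By Lemma \ref{lem:onesided}, this sequence satisfies \eqref{eq:chain} with $H_1=h^*+\eta$ in place of $H$, and $\pi H_1=1$.

The function $H_1$ may be unbounded, which we remedy with the play operator of hysteresis theory \cite{KP}. Let $w_0=0$, and let $w_k$ be the point of $[v_k-H_1,v_k+H_1]$ nearest to $w_{k-1}$. Where $w_k>w_{k-1}$ we have $w_k=v_k-H_1$ and $v_k>v_{k-1}$. There,
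\[
w_k\le\theta\bQ v_k\le\theta\bQ w_k+\bQ H_1 .
\]
Decreases are symmetric, so $(w_k)$ is a chain with $H=\bQ H_1$. Finally, \eqref{eq:diff} and $\|v_N-w_N\|_\pi\le1$ give $\|z(t)\|_\pi\le3+\|(\one-\theta\bQ)w_N\|_\pi\le4+W$.
\end{proof}

\subsection{The stations far from the average}

Fix a chain of size $W$, and put
\[
m_k=\pi w_k,\qquad \Delta=b^2(W+9)+\log(1/\eps).
\]
To account for the mass that leaves the network, adjoin to $[0,1]$ a disjoint interval $E_0$ of length $\eps$. Let $\mu$ be the nonatomic measure on $E=[0,1]\cup E_0$ that equals $\pi$ on $[0,1]$ and Lebesgue measure on $E_0$. Extend $w_k$ and $H$ by zero. For $f$ vanishing on $E_0$, let $\widehat\bQ f$ equal $\theta\bQ f$ on $[0,1]$ and $\pi f$ on $E_0$. This operator is monotone, and $\int\widehat\bQ f\,d\mu=\int f\,d\mu$. All integrals in this subsection are with respect to $\mu$ unless shown otherwise.

By \eqref{eq:b} and $\eps|m_k|\le1$,
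\begin{equation}\label{eq:Delta}
|\widehat\bQ w_k-m_k|+H\le\Delta,\qquad \int|w_k-m_k|\le\Delta .
\end{equation}
In particular,
\begin{equation}\label{eq:rule}
w_k\le m_k+\Delta\ \text{ on }\{w_k>w_{k-1}\},\qquad w_k\ge m_k-\Delta\ \text{ on }\{w_k<w_{k-1}\}.
\end{equation}
We estimate the tail function
\[
\Theta(s)=\max_k\max\Big\{\int(w_k-m_k-s)^+,\ \int(m_k-w_k-s)^+\Big\},\qquad s\ge0.
\]

\begin{prop}\label{prop:tail}
For every integer $K\ge2$,
\[
\Theta(2K\Delta)\le\tfrac12\log(1/\eps)+C\log\Delta+2\Delta/K .
\]
\end{prop}

The proof rests on the next lemma. It says that mass far below the average was matched, up to the unit input, by mass far above the average at an earlier index.

\begin{lemma}\label{lem:key}
Let $0\le t\le N$ and $a_0<m_t-\Delta$. Suppose that $w_t\le a_0$ on a set $B$ with $\mu(B)>0$. Then there are $\tau<t$ and $a^*\ge m_t-\Delta$ such that
\begin{equation}\label{eq:key1}
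m_\tau\le a_0+\Delta,\qquad w_\tau\le w_t\ \text{ on }B,\qquad w_t\le\max\{w_\tau,a^*+2\Delta\}\ \text{ on }E,
\end{equation}
and
\begin{equation}\label{eq:key2}
\int_B(a^*-w_t)\le1+\int(w_\tau-a^*)^+ .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau\ge0$ be the smallest index such that $m_k>a_0+\Delta$ for all $\tau<k\le t$. By \eqref{eq:rule}, a decrease at such an index $k$ ends above $a_0$. Backward induction from $t$ gives $w_\tau\le\dots\le w_t\le a_0$ on $B$. If $\tau>0$, then $m_\tau\le a_0+\Delta$ by minimality. If $\tau=0$, the same holds because $m_0=0=w_0\le a_0$ on $B$. In particular $\tau<t$. Put $a^*=\max_{\tau<k\le t}m_k-\Delta$. The last part of \eqref{eq:key1} follows from \eqref{eq:rule}.

Let $\overline w=\max_{\tau\le k\le t}w_k$. By monotonicity and \eqref{eq:Delta}, $\widehat\bQ\overline w\ge a^*$. Where $\overline w>w_\tau$, the maximum is first attained by an increase, so \eqref{eq:chain} gives $\overline w-\widehat\bQ\overline w\le H$. Hence
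\[
\overline w-\widehat\bQ\overline w\le H+(w_\tau-a^*)^+\ \text{ on }E\setminus B,\qquad
\overline w-\widehat\bQ\overline w\le w_t-a^*\ \text{ on }B .
\]
The function $\overline w-\widehat\bQ\overline w$ has integral zero, and \eqref{eq:key2} follows.
\end{proof}

The exact coefficient of the logarithm comes from the largest deviations.

\begin{lemma}\label{lem:sharp}
We have $\Theta(\Delta^5)\le\frac12\log(1/\eps)+C$.
\end{lemma}

\begin{proof}
By \eqref{eq:Delta}, $\mu(|w_k-m_k|>\Delta^5)\le\Delta^{-4}$. If $\Delta^{-4}\le\eps$, then $\Theta(\Delta^5)\le2R\eps\le8b^2$. So assume $\eps<\Delta^{-4}$.

Put $c=1+5/\Delta$, $c'=1+4/\Delta$ and $C_1=8b^2+2$. For sets $U,B\subset E$ with measures $\alpha,\beta\in[\eps,\Delta^{-3}]$, define
\[
\Xi(k,U,B)=\frac{\beta\int_Uw_k-\alpha\int_Bw_k}{\alpha+\beta}-\frac c4\log\frac{\alpha\beta}{\eps^2}.
\]
We claim that $\Xi\le C_1$. Call a set a top set of a function if the values on it are at least the values off it, and define bottom sets similarly. For given $k,\alpha,\beta$, the best choices of $U$ and $B$ are top and bottom sets of $w_k$, and the resulting value is continuous in $(\alpha,\beta)$. So $\Xi$ attains its maximum. Suppose that the maximum exceeds $C_1$, and let $(t,U,B)$ be a maximizer with $t$ as small as possible.

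\emph{Step 1: optimality in the sets.} Let $x$ and $y$ be the averages of $w_t$ over $U$ and $B$, and put
\[
\Lambda=\frac{\alpha\beta}{\alpha+\beta}(x-y)=\frac\beta{\alpha+\beta}\int_U(w_t-y).
\]
We have $C_1<\Lambda\le2R\min(\alpha,\beta)$. Hence $\alpha,\beta>\eps$ and $t\ge1$. Let $a=\essinf_Uw_t$ and $a_0=\esssup_Bw_t$. Removing from $U$ a small piece on which $w_t$ is close to $a$ cannot increase $\Xi$. The same is true for $B$ and $a_0$. To first order this gives
\begin{equation}\label{eq:foc}
\beta(a-y)\ge\Lambda+c\,\frac{\alpha+\beta}{4\alpha},\qquad
\alpha(x-a_0)\ge\Lambda+c\,\frac{\alpha+\beta}{4\beta}.
\end{equation}
Divide these inequalities by $\beta$ and $\alpha$, add them, and subtract $x-y$. We obtain
\begin{equation}\label{eq:gap}
a-a_0\ge\frac c2\Big(\frac1\alpha+\frac1\beta\Big)\ge\Delta^3 .
\end{equation}

\emph{Step 2: an earlier index.} Since $\Xi(t-1,U,B)<\Xi(t,U,B)$, either $w$ increased at index $t$ on a part of $U$ of positive measure, or it decreased on such a part of $B$. Replacing $w$ by $-w$ and exchanging the sets if necessary, we assume the former. Then $a\le m_t+\Delta$ by \eqref{eq:rule}. In view of \eqref{eq:gap}, Lemma \ref{lem:key} applies and provides $\tau<t$ and $a^*\ge a-2\Delta$.

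As $\Delta\ge9$, we have $2\Delta\beta\le2\Delta^{-2}<(c-c')/4$. So \eqref{eq:foc} and $(\alpha+\beta)^2\ge4\alpha\beta$ give
\begin{equation}\label{eq:low}
\beta(a^*-y)>\Lambda+c'\,\frac{\alpha+\beta}{4\alpha}\ge\Lambda+\frac{c'\beta}{\alpha+\beta}.
\end{equation}
Next, $a^*-m_\tau\ge\Delta^3-3\Delta\ge\Delta^3/2$, so $\mu(w_\tau>a^*)\le2\Delta^{-2}$ by \eqref{eq:Delta}. Let $U'=\{w_\tau>a^*+2\Delta\}$ and $\alpha'=\mu(U')$. Then $\int(w_\tau-a^*)^+\le4/\Delta+\int_{U'}(w_\tau-a^*)$, and \eqref{eq:key2} gives
\begin{equation}\label{eq:up}
(\alpha'+\beta)(a^*-y)\le c'+\int_{U'}(w_\tau-y).
\end{equation}

\emph{Step 3: each value of $\alpha'$ leads to a contradiction.} If $\alpha'<\eps$, then \eqref{eq:up} gives $\beta(a^*-y)\le c'+2R\eps\le C_1$. This contradicts \eqref{eq:low}.

Suppose that $\eps\le\alpha'<\alpha$. From $\Xi(\tau,U',B)\le\Xi(t,U,B)$ and $w_\tau\le w_t$ on $B$, we get
\[
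\frac\beta{\alpha'+\beta}\int_{U'}(w_\tau-y)\le\Lambda-\frac c4\log\frac\alpha{\alpha'} .
\]
Also,
\[
\frac{\beta}{\alpha'+\beta}-\frac\beta{\alpha+\beta}=\int_{\alpha'}^\alpha\frac{\beta\,dr}{(r+\beta)^2}\le\frac14\log\frac\alpha{\alpha'} .
\]
Multiplying \eqref{eq:up} by $\beta/(\alpha'+\beta)$ and using these two bounds gives $\beta(a^*-y)\le\Lambda+c'\beta/(\alpha+\beta)$. This again contradicts \eqref{eq:low}.

Finally, if $\alpha'\ge\alpha$, let $U''\subset U'$ be a top set of $w_\tau$ of measure $\alpha$. It is also a top set of $\max\{w_\tau,a^*+2\Delta\}$, which equals $w_\tau$ on $U''$. By \eqref{eq:key1}, $\int_{U''}w_\tau\ge\int_Uw_t$ and $\int_Bw_\tau\le\int_Bw_t$. So $(\tau,U'',B)$ is a maximizer, contrary to the choice of $t$. This proves that $\Xi\le C_1$.

\emph{Step 4: conclusion.} Fix $k$. Let $U$ be a top set of $w_k$ of measure $\Delta^{-4}$, and $B$ a bottom set of measure $\Delta^{-3}$. Let $y$ be the average of $w_k$ over $B$. It is at most the average over $E$, so $y\le m_k+\Delta$. Moreover $w_k\ge y$ on $U$, and $U$ contains $\{w_k>m_k+\Delta^5\}$. Thus $\Xi(k,U,B)\le C_1$ gives
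\[
\int(w_k-m_k-\Delta^5)^+\le\int_U(w_k-y)\le\Big(1+\frac1\Delta\Big)\Big(C_1+\frac c2\log\frac1\eps\Big)\le\frac12\log\frac1\eps+C,
\]
where we used $\Delta\ge\log(1/\eps)$. The other tail is symmetric.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tail}]
Put $D_j=\Theta(2j\Delta)-\Theta(2(j+1)\Delta)\ge0$, so that $\sum_{j\ge0}D_j\le\Theta(0)\le\Delta$. We claim that
\begin{equation}\label{eq:Dj}
D_j\le\frac2j\,(1+D_{j-1}),\qquad j\ge1 .
\end{equation}
Let $s=2j\Delta$. By symmetry we may assume that $\Theta(s)=\int(m_t-w_t-s)^+$ for some $t$. Let $B=\{w_t<m_t-s\}$. Then $D_j\le2\Delta\mu(B)$, so we may assume that $\mu(B)>0$. Apply Lemma \ref{lem:key} with $a_0=m_t-s$. Since $a^*\ge m_t-\Delta\ge m_\tau+s-2\Delta$, inequality \eqref{eq:key2} gives
\[
\Theta(s)+(s-\Delta)\mu(B)\le1+\Theta(s-2\Delta).
\]
As $s-\Delta\ge j\Delta$, this proves \eqref{eq:Dj}. Summing \eqref{eq:Dj} over $K\le j\le\Delta^4$ yields
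\[
\Theta(2K\Delta)\le\Theta(\Delta^5)+8\log\Delta+2\Delta/K,
\]
and Lemma \ref{lem:sharp} completes the proof.
\end{proof}

\subsection{The remaining stations and Proof of Theorem \ref{thm:main}}

Over a fixed number of rounds, a chain differs from the averaging process \eqref{eq:J} by an amount that is bounded uniformly in $\theta$.

\begin{lemma}\label{lem:window}
For every chain, every index $t$ and every $n\ge2$, there is $\tau\le t$ with the following property. Whenever $w_\tau=f+g$ with $f$ and $g$ bounded,
\[
\|\bA w_t\|_\pi\le\|\bA f\|_\pi+\omega_n\|g\|_\infty+Cn^2 .
\]
\end{lemma}

\begin{proof}
Put $\xi_k=3b\operatorname{sgn}(w_k-w_{k-1})$. Where $w_k>w_{k-1}$ we have $\bA w_k\le H+\eps|\bQ w_k|\le2b$, and where $w_k<w_{k-1}$ we have $\bA w_k\ge-2b$. Hence there are bounded functions $\lambda_k\ge0$ with
\begin{equation}\label{eq:forced}
w_k-w_{k-1}=\lambda_k(\xi_k-\bA w_k).
\end{equation}

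Starting from $\{1,\dots,t\}$, repeatedly remove the shortest final segment that is an $n$-round. If this can be done $n$ times, let $\{\tau+1,\dots,t\}$ be the union of these $n$ rounds. Otherwise let $\tau=0$. A removed round ceases to be a round when its first index is deleted. So in both cases $\{\tau+1,\dots,t\}$ splits into at most $2n$ intervals, each of which is a single index or is not an $n$-round.

On one such interval $I$, let $(e_k)$ solve \eqref{eq:forced} with initial value zero, and let $e$ be its final value. We claim that $\|\bA e\|_\pi\le Cn$. If $I=\{k\}$, apply \eqref{eq:L1} to $y=\xi_k-\bA e$ to get $\|\bA e\|_\pi\le6b$. Otherwise $r=\prod_{k\in I}(1+\lambda_k)^{-1}$ satisfies $\pi r>1/n$. Let $M=\max_{k\in I}|e_k|$. Iterating
\[
e_k=\frac{e_{k-1}+\lambda_k(\bQ e_k+\xi_k)}{1+\lambda_k}
\]
gives $M\le(1-r)(\bQ M+3b)$, so $\bA M+r\bQ M\le3b$. It follows that $\|\bA M\|_\pi\le6b$ and $\pi(r\bQ M)\le3b$. By \eqref{eq:b}, $\bQ M\ge\pi M-6b^3$. Hence $\pi M\le6b^3+3bn$, which proves the claim.

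Let $\bJ=\bJ_{\lambda_t}\cdots\bJ_{\lambda_{\tau+1}}$. By linearity, $w_t-\bJ w_\tau$ is the sum of the final values $e$, each transported by the later operators $\bJ_{\lambda_k}$. These operators do not increase $\|\bA\,\cdot\,\|_\pi$. Thus $\|\bA w_t\|_\pi\le\|\bA\bJ w_\tau\|_\pi+Cn^2$. If $\tau=0$, the first term vanishes. Otherwise $\bJ$ consists of $n$ rounds, and that term is at most $\|\bA f\|_\pi+\omega_n\|g\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take a chain, choose $t$ with $\|\bA w_t\|_\pi=W$, and let $\tau$ be as in Lemma \ref{lem:window}.

(i) The choice $f=0$ gives $W\le\omega_nR+Cn^2$. By Lemma \ref{lem:chain}, $\limsup_{\theta\uparrow1}\eps\widetilde L(\theta)\le\omega_n$ for each $n$. Together with Lemma \ref{lem:linlow} and \eqref{eq:compare}, this proves (i).

(ii) Let $K\ge2$ and $s=(2K+1)\Delta$. Write $\bA w_\tau=\zeta+\zeta'$, where $\zeta'$ is the truncation of $\bA w_\tau$ to $[-s,s]$. By \eqref{eq:b}, $|\bA w_\tau-(w_\tau-m_\tau)|\le\Delta$, and so $\pi\zeta^\pm\le\Theta(2K\Delta)$. Let $g$ be the solution of $\bA g=\zeta'-\pi\zeta'$ with $\pi g=0$, and put $f=w_\tau-g$. Then $\|g\|_\infty\le2bs$ and $\bA f=\zeta-\pi\zeta$. Therefore
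\[
\|\bA f\|_\pi\le\pi\zeta^++\pi\zeta^-+|\pi\zeta^+-\pi\zeta^-|\le2\Theta(2K\Delta).
\]
Lemma \ref{lem:window} and Proposition \ref{prop:tail} now give
\[
W\le\log(1/\eps)+C\log\Delta+C\big(K^{-1}+K\omega_n\big)\Delta+Cn^2 .
\]
Recall that $\Delta=b^2(W+9)+\log(1/\eps)$ and that $\omega_n\to0$. Given $\eta\in(0,1)$, we may choose first $K$ and then $n$ so that
\[
W\le\log(1/\eps)+\eta\big(W+\log(1/\eps)\big)+C_\eta .
\]
Since $W$ is finite, Lemma \ref{lem:chain} yields
\begin{equation}\label{eq:final}
\widetilde L(\theta)\le\frac{1+\eta}{1-\eta}\log\frac1\eps+C'_\eta\qquad\text{for all }\theta\in(0,1).
\end{equation}
Here $C'_\eta$ depends only on $\eta$, on $b$, and on a rate of decay of $\omega_n$. Combining \eqref{eq:final} with Lemma \ref{lem:loglow} and $L\le\kappa\widetilde L$ proves both statements in (ii).
\end{proof}

\section{Criteria for the Logarithmic Law}\label{sec:criteria}

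Under \eqref{eq:J}, the positive and negative parts of $\bA g$ are routed through the network and cancel where they meet. We force them to meet by a potential for a pair of positions. This device is modeled on the one used by Coppersmith, Tetali and Winkler \cite{CTW} for two random walks whose moves are scheduled by an adversary.

\begin{prop}\label{prop:V}
Let Assumption \ref{ass} hold. Suppose that a bounded symmetric measurable function $V$ and a constant $C_V\ge0$ satisfy, for almost all $(u,v)$,
\begin{equation}\label{eq:V}
\int V(u',v)\,q(u',u)\,\pi(du')\ge V(u,v)+1-C_V\,q(v,u).
\end{equation}
Then $\omega_n\le Cn^{-1/3}$, where $C$ depends only on $b$, $\|V\|_\infty$ and $C_V$.
\end{prop}

\begin{proof}
Write $[f,g]=\iint V(u,v)f(u)g(v)\,\pi(du)\pi(dv)$. This form is symmetric, and \eqref{eq:V} gives
\begin{equation}\label{eq:form}
-[\bA f,g]\ge\pi f\cdot\pi g-C_V\,\pi(g\,\bQ f)\qquad\text{for }f,g\ge0 .
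\end{equation}
Take $\|g_0\|_\infty\le1$ and a sequence $\lambda_1,\dots,\lambda_N$ that splits into $n$ consecutive $n$-rounds. Put $g_k=\bJ_{\lambda_k}g_{k-1}$, $z_k=\bA g_k$ and $\gamma=\frac12\|z_N\|_\pi$. We must show that $\gamma\le Cn^{-1/3}$, and we may assume that $\gamma\ge2/n$. For all $k$ we have $|z_k|\le2$ and $\gamma\le\pi z_k^+=\pi z_k^-\le1$.

Define
\[
f_{k,\pm}=\lambda_kz_k^\pm,\qquad \phi_k=\pi(\lambda_k|z_k|),\qquad
P_{k,\pm}=z_{k-1}^\pm+\bQ f_{k,\pm},\qquad c_k=\min\{P_{k,+},P_{k,-}\}.
\]
Thus $\phi_k$ is the mass moved at index $k$, and $c_k$ is the density cancelled. Applying $\bA$ to \eqref{eq:J} gives $(1+\lambda_k)z_k=P_{k,+}-P_{k,-}$. Taking positive and negative parts,
\[
z_k^\pm-z_{k-1}^\pm=-\bA f_{k,\pm}-c_k,\qquad\text{and so}\qquad\sum_k\pi c_k\le1 .
\]
Both $z_{k-1}^-\bQ f_{k,+}$ and $z_k^+\bQ f_{k,-}$ are at most $P_{k,+}P_{k,-}\le(2+b\phi_k)c_k$. Let $V_k=[z_k^+,z_k^-]$. By \eqref{eq:form},
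\[
V_k-V_{k-1}=[z_k^+-z_{k-1}^+,z_{k-1}^-]+[z_k^--z_{k-1}^-,z_k^+]\ge\gamma\phi_k-C_2(1+\phi_k)\,\pi c_k ,
\]
where $C_2$ depends only on $b$, $\|V\|_\infty$ and $C_V$.

Call $k$ exceptional if $C_2\pi c_k>\gamma/2$. There are at most $2C_2/\gamma$ exceptional indices, and at each of them $V_k-V_{k-1}\ge-2\|V\|_\infty$. At every other index, $V_k-V_{k-1}\ge\gamma\phi_k/2-C_2\pi c_k$. Summing over $k$ shows that the sum of $\phi_k$ over the nonexceptional indices is at most $C/\gamma^2$.

On the other hand, $|z_k|\le(1+\lambda_k)^{-1}|z_{k-1}|+\bQ(\lambda_k|z_k|)$. Iterating over a round $I$ gives $2\gamma\le2/n+\sum_{k\in I}\phi_k$, so $\sum_{k\in I}\phi_k\ge\gamma$. Hence at most $C/\gamma^3$ rounds contain no exceptional index. Therefore $n\le2C_2/\gamma+C/\gamma^3$, and the result follows since $\gamma\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criteria}]
(i) Let $S(u,v)=\min\{G(u,v),G(v,u)\}$. Choose $m$ so that the symmetric function $V_0=\sum_{j=1}^m(2\kappa)^{-j}S^{(j)}$ is bounded away from zero. We have
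\[
q(u',u)\,\pi(du')=\frac{\delta(u')}{\delta(u)}\,G(u',u)\,du'\ge\kappa^{-1}S(u,u')\,du' .
\]
Therefore
\[
\int V_0(u',v)\,q(u',u)\,\pi(du')\ge2\sum_{j=2}^{m+1}(2\kappa)^{-j}S^{(j)}(u,v)\ge2V_0(u,v)-G(v,u).
\]
Since $G$ is at most a constant multiple of $q$, the function $V=V_0/\inf V_0$ satisfies \eqref{eq:V}.

(ii) The kernel $G_\ell^{(m)}$ is given by the density of a sum of $m$ independent uniform variables on $(0,\ell)$, taken modulo $1$. It is continuous and positive when $m\ell>1$. So Assumption \ref{ass} holds, with $\delta=\psi=1$, $q=G_\ell$ and $L=\widetilde L$.

Let $\ell>1/2$. Write $x=(v-u)\bmod1$, and take the symmetric function $V(u,v)=\frac{\ell}{2\ell-1}1\{1-\ell\le x\le\ell\}$. If $0<x<\ell$, then $q(v,u)=1/\ell$, and \eqref{eq:V} holds for large $C_V$. If $\ell<x<1$, then $V(u,v)=0$. In that case the left side of \eqref{eq:V} is an average over the interval $(x-\ell,x)\supset[1-\ell,\ell]$, and it equals $1$. Hence $\omega=0$, and Theorem \ref{thm:main} applies.

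Let $\ell\le1/2$. Define a rotating wave by $s_u(t)=1$ if $(t-u)\bmod1\in[0,\frac12)$, and $s_u(t)=-1$ otherwise. Since $\bQ f(u)$ is the average of $f$ over $(u-\ell,u)$, we have $(\bQ s)_u(t)=s_u(t)$ at each jump time of $s_u$. Also $\|\bA s(t)\|_\pi=2\ell$ for all $t$. Let $\tau_u(t)$ be the last jump time of $s_u$ in $(0,t]$, or $0$ if there is none. Put
\[
w_u(t)=\tau_u(t)s_u(t),\qquad z(t)=w(t)-t\,\bQ s(t).
\]
Then $z_u$ vanishes at the jump times of $w_u$, so Lemma \ref{lem:realize} applies, with $h(t)=\bQ(\theta w(t)-ts(t))$. From $|w(t)-ts(t)|\le\frac12$ we get $h^*\le\frac12+\eps T$ and $\|z(T)\|_\pi\ge2\ell T-\frac12$. Since $L(\theta)$ does not depend on $T$, letting $T\to\infty$ gives $L(\theta)\ge2\ell/\eps$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
Split $[0,1]$ into $d$ equal intervals, and let $G$ equal $dF_{ij}/\rho$ on the $(i,j)$ block. Solutions for the matrix $F$ are the blockwise constant solutions for $\rho\bG$, and the two meanings of $\kappa$ agree. Since $d\min F_{ij}\le\rho\le d\max F_{ij}$, we have $\Gamma^{-1}\le G\le\Gamma$. By the eigenvalue equations, $\delta$ and $\psi$ are each within a factor $\Gamma$ of their integrals. Hence $\Gamma^{-4}\le q\le\Gamma^4$. The proof of Lemma \ref{lem:eig} then allows $b=\Gamma^4$, and \eqref{eq:V} holds with $V=0$ and $C_V=\Gamma^4$. So the constant in \eqref{eq:final} depends only on $\eta$ and $\Gamma$. The result follows from \eqref{eq:compare} after renaming $\eta$.
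\end{proof}

\appendix
\section{Additional Proof}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem:eig}]
The operator $\bG$ maps $L_1$ boundedly into $L_\infty$, so its spectral radius is the same on $L_1$ and on $L_2$. On $L_2$ it is Hilbert--Schmidt. By the Krein--Rutman theorem \cite{KR}, a compact positive operator on $L_2$ with positive spectral radius has that radius as an eigenvalue, with a nonnegative eigenfunction. This gives $\psi$ and $\delta$, and we choose versions that satisfy their equations everywhere. Both are bounded because $G$ is. They are bounded away from zero because $m\psi=\sum_{j=1}^m\bG^j\psi$, similarly for $\delta$, and $G$ is connected. The two eigenvalue equations say that $\bQ1=1$ and $\pi(\bQ f)=\pi f$.

The kernel of $\overline\bQ=\frac1m\sum_{j=1}^m\bQ^j$ with respect to $\pi$ is at least some $c\in(0,1]$. Subtracting $c$ from this kernel does not change $\overline\bQ f$ when $\pi f=0$. So $\overline\bQ$ has norm at most $1-c$ on such functions, in both $L_1(\pi)$ and $L_\infty(\pi)$. Since
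\[
\one-\overline\bQ=\bA\cdot\frac1m\sum_{j=1}^m\sum_{i=0}^{j-1}\bQ^i
\]
and the factors commute, $\bA$ has an inverse of norm at most $m/c$ on these subspaces. Take $b=\max\{m/c,\sup q\}$. The first two inequalities in \eqref{eq:b} are now immediate, and the third follows by applying the first to $f-\pi f$.
\end{proof}

\end{document}
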